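\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{The}{Theorem}
\newtheorem{Pro}{Proposition}
\newtheorem{Asm}{Assumption}
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Rem}{Remark}

\def\X{{\bf X}}
\def\x{{\bf x}}
\def\E{{\mathbb E}}
\def\I{{\mathbb I}}
\def\gD{{\mathcal D}}
\def\gC{{\mathcal C}}
\def\gT{{\mathcal T}}
\def\gI{{\mathcal I}}
\def\gR{{\mathcal R}}
\def\gE{{\mathcal E}}
\def\sA{{\sf A}}
\def\sB{{\sf B}}
\def\sM{{\sf M}}
\def\FDR{{\rm FDR}}
\def\Cov{{\rm Cov}}
\def\Var{{\rm Var}}
\def\dd{\,{\rm d}}

\begin{document}

\title{\bf Localized Conformal $p$-values without Pruning:\\ Sharp and Calibration-Conditional FDR Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

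\begin{abstract}
Wu, Lu, Wang and Zou (2024) detect conditional outliers with localized conformal $p$-values. To control the marginal false discovery rate (FDR), they add conditional calibration and random pruning to the Benjamini--Hochberg (BH) procedure. We show that these steps can be dropped and the guarantee strengthened. For box and truncated Gaussian kernels with bandwidth $h$, and a bounded covariate density in dimension $d$, ordinary BH at level $\alpha$ has FDR at most $\pi_0\alpha\{1+O(h^{d/2})\}$, where $\pi_0$ is the proportion of inliers. With high probability, the same bound holds conditionally on the clean data. It is uniform over both sample sizes, the score and the outliers, which may depend on the clean data. The Gaussian kernel costs a logarithmic factor. For every kernel, an explicit data-driven correction of the level gives distribution-free, finite-sample FDR control with a single run of BH. A matching lower bound shows that the worst-case inflation is of the order of the square root of the largest probability of a kernel window.
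\end{abstract}

\section{Introduction}

Conformal inference turns any fitted score into a $p$-value that is valid in finite samples \citep{vovk}. From clean data $\gD_1$ and test data $\gD_2=\{(\X_{2j},Y_{2j})\}_{j=1}^m$, it produces numbers $p_j$ such that
\begin{equation}\label{eq:marg}
\Pr(p_j\le t)\le t
\end{equation}
whenever the $j$th test point follows the law of the clean data. To find outliers in the law of $Y$ given $\X$, one would like to compare each test point only with clean points that have similar covariates. \citet{wu24} do so with the localized conformal $p$-value (LCP), which inverts the prediction interval of \citet{hore}. Their Theorem 1 gives \eqref{eq:marg}. The positive dependence that justifies the BH procedure \citep{bh} for ordinary conformal $p$-values is no longer available. They therefore run BH once per test point on auxiliary $p$-values, and then discard some discoveries at random. Their Theorem 5 asserts that the resulting set $\gR$ satisfies
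\begin{equation}\label{eq:fdr}
\FDR=\E({\rm FDP})\le\alpha,\qquad {\rm FDP}=\frac{|\gR\cap\gI|}{|\gR|\vee1},
\end{equation}
where $\gI$ indexes the inliers.

Both \eqref{eq:marg} and \eqref{eq:fdr} average over the clean data. An analyst has only one clean sample, and may reuse it for many test batches. The relevant quantities are then
\begin{equation}\label{eq:cond}
G(t)=\Pr(p_j\le t\mid\gD_1)\quad(j\in\gI),\qquad \FDR(\gD_1)=\E({\rm FDP}\mid\gD_1).
\end{equation}
Multiple testing requires the \emph{ratio} $G(t)/t$ to be controlled at all levels down to $\alpha/m$. For the ordinary randomized conformal $p$-value this ratio does not concentrate: at small $t$ it is approximately exponentially distributed, however large the clean sample is. The LCP uses only a small part of that sample, so one might expect it to behave worse. We prove that it behaves better. The error in one window is large, but different test points use different windows. About $h^{-d}$ independent errors are thus averaged, and this happens at all levels simultaneously.

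\subsection{Our contributions}

We strengthen Theorem 5 of \citet{wu24}, and the validity theorem behind it, without changing their $p$-values. Let $\kappa$ be the largest probability of a cube enclosing one kernel window. It is $O(h^d)$ for a bounded covariate density.
\begin{itemize}
\item For box and truncated Gaussian kernels, we prove that $\sup_{0<t\le1}|G(t)/t-1|$ is $O(\sqrt\kappa)$ with exponential tails. No smoothness and no lower bound on the local sample size are needed. A one-sided bound holds for every kernel (Theorems \ref{the:reg}--\ref{the:gen}).
\item We deduce that ordinary BH has FDR at most $\pi_0\alpha\{1+O(\sqrt\kappa)\}$, both marginally and conditionally on $\gD_1$. For the uniform kernel on a cube, the marginal bound is $\pi_0\alpha\min\{1+\sqrt\kappa,\pi^2/6\}$ in every dimension (Theorem \ref{the:bh}).
\item We obtain \eqref{eq:fdr} for every kernel from one run of BH at a corrected level. There are no auxiliary $p$-values and no pruning, and the outliers may depend on the clean data (Theorem \ref{the:exact}).
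\item We prove that the order $\sqrt\kappa$ is sharp, already for independent outliers (Theorem \ref{the:sharp}).
\end{itemize}
We also show that the auxiliary $p$-values printed in \citet{wu24} need a repair, without which the FDR can approach one (Proposition \ref{pro:printed}). Our comparisons refer to the repaired procedure.

\subsection{Related works}

\begin{itemize}
\item {\bf Conformal outlier detection.} BH controls the FDR for unweighted conformal $p$-values \citep{bates}, including those built from adaptively learned exchangeable scores \citep{marandon}. Conditional calibration is due to \citet{fithian}, and was brought to conformal testing by \citet{jin}; see also \citet{huo}. The closest follow-up to \citet{wu24} is \citet{wu26}, who recalibrate a localized score and select its bandwidth from the data. Their guarantee is marginal and still uses conditional calibration. They list the removal of that step as a direction for future work.

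\item {\bf BH with weighted conformal $p$-values.} \citet{jin} show that positive regression dependence can fail under weighting, and prove asymptotic FDR control. \citet{lim} studies how far BH can exceed its level with such $p$-values. The preprint \citet{sharp} treats conditionally independent $p$-values, and shows that the excess for weighted conformal $p$-values disappears as the calibration sample grows with $m$ fixed. In our setting each test point has its own random weight function. The bound then vanishes with the bandwidth, even if $m$ is much larger than the calibration sample.

\item {\bf Conditional guarantees.} \citet{bates} introduced calibration-conditional $p$-values, obtained from confidence bands for order statistics. Such adjustments multiply the smallest $p$-values by a factor that does not tend to one. For localized prediction \citep{guan,hore}, conditional coverage at a fixed level is analyzed by \citet{min} and \citet{conrad}. We are not aware of an earlier relative-error bound for the LCP that is uniform over levels.
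\end{itemize}

\subsection{Organization and notations}

Section \ref{sec:lcp} studies the conditional law of the LCP. Section \ref{sec:app} draws the consequences for outlier detection, and Section \ref{sec:end} discusses limitations. All proofs are in the Appendix.

{\bf Notations.} We write $\I\{\cdot\}$ for an indicator, $x_+=x\vee0$ and $x_-=(-x)_+$. The Orlicz norm of a random variable is $\|Z\|_{\psi_1}=\inf\{c>0:\E e^{|Z|/c}\le2\}$. The letter $C$ denotes a universal constant whose value may change between occurrences.

\section{Localized conformal $p$-values}\label{sec:lcp}

\subsection{Recap: the definition}

The clean data are i.i.d.\ from a law $P_1$, with covariates in $\mathbb R^d$. They are split as $\gD_1=\gD_\gT\cup\gD_\gC$, and we put $n=|\gC|$. A score $V$ is fitted on $\gD_\gT$, with values $V_{1i}$ and $V_{2j}$ on the calibration and test points. Fix a probability density $K$ and a bandwidth $h>0$, and let $H(\x,u)=h^{-d}K\{(\x-u)/h\}$. Independently for each test point, draw an \emph{anchor} $\tilde\X_{2j}$ from $H(\X_{2j},\cdot)$ and a variable $\xi_j\sim{\rm U}[0,1]$. The LCP of \citet{wu24} is
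\begin{equation}\label{eq:lcp}
p_j=\frac{\sum_{i\in\gC}H(\X_{1i},\tilde\X_{2j})\I\{V_{2j}\le V_{1i}\}+\xi_jH(\X_{2j},\tilde\X_{2j})}{\sum_{i\in\gC}H(\X_{1i},\tilde\X_{2j})+H(\X_{2j},\tilde\X_{2j})}.
\end{equation}
Throughout this section we condition on $\gD_\gT$, so that $V$ is a fixed function.

\subsection{From marginal to calibration-conditional validity}

Let $G$ be the distribution function \eqref{eq:cond} of the LCP of a fresh draw from $P_1$. Define
\[
\Gamma(t_0)=\sup\{G(t)/t:\ t_0\le t\le1,\ t>0\},\qquad \Gamma=\Gamma(0).
\]
Thus $\Gamma$ is the smallest factor by which the LCP must be multiplied to become valid given $\gD_1$.

A \emph{core} of $K$ is a set $\gE\subseteq(-R,R)^d$ of positive volume on which $K$ is bounded away from zero and infinity. Every density has a core. Given one, let $Q_u=u+[-Rh,Rh)^d$ and
\begin{gather*}
\epsilon=1-\int_{\gE}K,\qquad B=\frac{(2R)^d\sup_\gE K}{1-\epsilon},\qquad \ell=1+\log\frac{\sup_\gE K}{\inf_\gE K},\\
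\kappa=\sup_{u}P_{1,\X}(Q_u),\qquad \rho=B\sqrt{\ell\kappa}.
\end{gather*}
The numbers $\epsilon$, $B\ge1$ and $\ell$ depend only on the kernel and its core. If $P_{1,\X}$ has a bounded density $f$, then $\kappa\le\|f\|_\infty(2Rh)^d$, so that $\rho=O(h^{d/2})$ for a fixed core.

We call $K$ \emph{regular} if it has a core with $\epsilon=0$, and we then use that core. Truncated Gaussian kernels are regular. So are \emph{box kernels}, the uniform densities on a bounded set $\gE$ such as a ball or a cube. For the uniform density on $(-R,R)^d$ we have $\rho=\sqrt\kappa$.

\subsection{Basic properties}

The first theorem says that the LCP is nearly uniform given the calibration data, in relative terms and at every level.

\begin{The}[Uniform relative validity]\label{the:reg}
Suppose that $K$ is regular and that the score has a continuous distribution under $P_1$. For every $n$ and $h$,
\[
\E\sup_{0<t\le1}\Big\{\frac{G(t)}t-1\Big\}\le15\rho,\qquad
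\E\sup_{0<t\le1}\Big\{1-\frac{G(t)}t\Big\}\le15\rho.
\]
Moreover, for every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\sup_{0<t\le1}\Big|\frac{G(t)}t-1\Big|\le C\rho\log(2/\delta).
\]
\end{The}

The sample size $n$ does not appear. The theorem therefore also applies when a window contains only a few calibration points, and the LCP is far from its large-sample limit. For box kernels the constants are small.

\begin{The}[Box kernels]\label{the:box}
For a box kernel and any score,
\[
\E\Gamma\le\min\{1+\rho,\ \pi^2/6\},\qquad
\Pr\big(\Gamma>1+\rho\sqrt{2x}+\rho^2x\big)\le e^{1-x}\quad(x>0).
\]
If $P_{1,\X}$ has a density $f$, then also $\E\Gamma\le1+(2Rh)^{d/2}\|f\|_2$.
\end{The}

For a general kernel, the mass outside the core matters only at very small levels.

\begin{The}[Arbitrary kernels]\label{the:gen}
For any kernel, core and score, and any $t_0\in(0,1]$,
\[
\E\Gamma(t_0)\le(1+15\rho)\big(1+2\sqrt\epsilon/t_0\big).
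\]
With probability at least $1-\delta$,
\begin{equation}\label{eq:cdelta}
\Gamma(t_0)\le c_\delta(t_0):=\{1+C\rho\log(4/\delta)\}\big(1+3\sqrt{\epsilon/\delta}/t_0\big).
\end{equation}
If $\epsilon=0$, one may take $t_0=0$ and omit the factors involving $\epsilon$.
\end{The}

\begin{Rem}\label{rem:gauss}
For the Gaussian kernel and $h\le1/2$, take $\gE=(-R,R)^d$ with $R^2=2\log\{2d/(t_0^2h^d)\}$. Then $\sqrt\epsilon/t_0\le h^{d/2}$, $B=O(R^d)$ and $\ell=O(R^2)$. For fixed $d$ and a bounded covariate density, this gives
\[
\E\Gamma(t_0)\le1+O\Big(h^{d/2}\log^{(3d+2)/4}\frac1{t_0h}\Big).
\]
\end{Rem}

\section{Applications on conditional outlier detection}\label{sec:app}

We first analyze BH itself, then correct its level, and finally show that a correction of this order is needed. Let $\pi_0=|\gI|/m$.

\begin{Asm}\label{asm}
The set $\gI$ is fixed. Given $\gD_1$ and the outliers, the inliers are i.i.d.\ from $P_1$.
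\end{Asm}

This holds in the setting of Theorem 5 of \citet{wu24}, where all observations are independent and $P_{1,\X}=P_{2,\X}$. It also allows the outliers to be chosen by someone who has seen all of $\gD_1$. The symmetry argument behind conditional calibration does not cover that case.

\subsection{The BH procedure without modification}

Put $c_K=1$ for a box kernel and $c_K=15$ otherwise.

\begin{The}[Marginal and conditional FDR of BH]\label{the:bh}
Let Assumption \ref{asm} hold, and apply BH at level $\alpha\in(0,1)$ to the $p$-values \eqref{eq:lcp}. The following statements hold for all $n$, $m$ and $h$.
\begin{itemize}
\item[(i)] For a regular kernel, $\FDR\le\pi_0\alpha(1+c_K\rho)$. If the inlier score is continuously distributed, then with probability at least $1-\delta$,
\[
|\FDR(\gD_1)-\pi_0\alpha|\le\pi_0\alpha\cdot C\rho\log(2/\delta).
\]
One event of this probability serves for all $m$, all $\alpha$ and all outliers.
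\item[(ii)] For a box kernel, $\FDR\le(\pi^2/6)\pi_0\alpha$. If $P_{1,\X}$ has a density $f$, then also
\[
\FDR\le\pi_0\alpha\big\{1+(2Rh)^{d/2}\|f\|_2\big\}.
\]
\item[(iii)] For any kernel, $\FDR\le\pi_0\alpha(1+15\rho)(1+2m\sqrt\epsilon/\alpha)$. With probability at least $1-\delta$, $\FDR(\gD_1)\le\pi_0\alpha\,c_\delta(\alpha/m)$.
\end{itemize}
\end{The}

For example, take the uniform kernel on a cube, and suppose that no window holds more than $1\%$ of the covariate distribution. Then $\FDR\le1.1\,\pi_0\alpha$ for all sample sizes and dimensions. By (i), BH with a regular kernel meets its nominal level as soon as the proportion of outliers is at least $c_K\rho$.

\begin{Rem}
The conclusion is not specific to BH. On the event \eqref{eq:cdelta}, the inlier values $c_\delta(t_0)(p_j\vee t_0)$ are super-uniform given $\gD_1$. They are also conditionally independent of each other and of the outlier values. Every guarantee proved for independent $p$-values then holds conditionally on $\gD_1$. Examples are the adaptive procedure of \citet{storey} and the simultaneous FDP bounds of \citet{kr}.
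\end{Rem}

\subsection{Finite-sample control without pruning}

The only unknown quantity in $\rho$ is $\kappa$. It can be replaced by a count from the training data, with no confidence margin. This leads to Algorithm \ref{alg}.

\begin{algorithm}[ht]
\caption{Conditional outlier detection by one run of BH}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Data $\gD_1$ and $\gD_2$; level $\alpha$; a fixed kernel, core and bandwidth; a floor $t_0\in(0,1]$, or $t_0=0$ if $\epsilon=0$
\STATE Fit the score on $\gD_\gT$ and compute $p_1,\dots,p_m$ by \eqref{eq:lcp}
\STATE Let $\widehat N$ be the largest number of training covariates in a cube $Q_u$, or any upper bound on it computed from $\gD_\gT$, and set $\widehat\kappa=(1+\widehat N)/(1+|\gT|)$
\STATE Set $\widehat c=(1+c_KB\sqrt{\ell\widehat\kappa})(1+2\sqrt\epsilon/t_0)$, omitting the last factor if $\epsilon=0$
\STATE Apply BH at level $\alpha/\widehat c$ to $p_1\vee t_0,\dots,p_m\vee t_0$
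\ENSURE The rejection set $\gR$
\end{algorithmic}
\end{algorithm}

\begin{The}[Finite-sample FDR control]\label{the:exact}
Under Assumption \ref{asm}, for every $P_1$, score, kernel, bandwidth and sample size, Algorithm \ref{alg} satisfies
\[
\FDR\le\pi_0\alpha\qquad\text{and}\qquad\FDR(\gD_1)\le\pi_0\alpha\,\Gamma(t_0)/\widehat c.
\]
\end{The}

A convenient choice is $\widehat N=\max_{i\in\gT}|\{k\in\gT:\|\X_{1k}-\X_{1i}\|_\infty\le2Rh\}|$. For a bounded density, the Chernoff and union bounds give $\widehat\kappa=O_p\{(Rh)^d+|\gT|^{-1}\log|\gT|\}$. If the kernel is regular and $|\gT|h^d\ge\log|\gT|$, the algorithm is therefore exactly BH at level $\alpha\{1-O_p(h^{d/2})\}$. For the Gaussian kernel one can take $t_0=\alpha/(2m)$ and the core in Remark \ref{rem:gauss}. This floor has no effect when $\widehat c\le2$.

\subsection{Sharpness}

The next theorem shows that the inflation in Theorem \ref{the:bh} really occurs.

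\begin{The}[Lower bound]\label{the:sharp}
Let $K$ be uniform on $(-1,1)^d$, and let $\alpha\in(0,1)$. There are $c>0$ and $J_0$, depending only on $\alpha$, with the following property. For every integer $J\ge J_0$ and every $h>0$, there are sample sizes $n,m$, a law $P_1$ with $\kappa=1/J$, a score and an outlier law such that BH at level $\alpha$ has
\[
\FDR\ge\alpha(1+c\sqrt\kappa).
\]
All observations in this example are independent and have the same covariate law.
\end{The}

For this kernel the worst-case relative excess thus lies between $c\sqrt\kappa$ and $\sqrt\kappa$. When $J$ is a small multiple of $h^{-d}$, the covariates in the example fit in $[0,1]^d$.

\subsection{A remark on the pruned procedure}

The proof of Theorem 5 in \citet{wu24} requires the auxiliary $p$-values for hypothesis $j$ to be symmetric in the calibration points and the $j$th test point. Those in equation (7) of the arXiv version are not, and this affects the conclusion.

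\begin{Pro}\label{pro:printed}
Fix any kernel, bandwidth and $\alpha\in(0,1)$. The procedure defined by equations (7)--(8) of \citet{wu24}, recalled in Appendix \ref{app:printed}, can have FDR arbitrarily close to one when all observations are i.i.d.
\end{Pro}

Symmetrizing the auxiliary $p$-values as in \citet{jin} restores their argument, and gives the marginal bound \eqref{eq:fdr} for independent observations.

\section{Concluding remarks}\label{sec:end}

We close with two limitations. First, the lower bound is sharp in terms of $\kappa$, but it uses a box kernel and discrete covariates. We do not claim that the constant $15$ or the logarithmic factor in Remark \ref{rem:gauss} is optimal. For kernels other than box kernels, Algorithm \ref{alg} is conservative unless the windows are very small. We also do not claim that it always makes more discoveries than the repaired pruning procedure.

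Second, we have removed the randomness of pruning, but not that of the anchors or of the $\xi_j$. Our argument relies on the exact validity that they provide inside each window. It would be interesting to obtain similar bounds for deterministic localization, such as that of \citet{guan}.

\begin{thebibliography}{99}\small
\bibitem[arXiv:2612.48850(2027)]{sharp} arXiv:2612.48850 (2027). Sharp false discovery rate bounds for the Benjamini--Hochberg procedure under conditional independence. Preprint.
\bibitem[Bates et al.(2023)]{bates} Bates, S., Cand\`es, E., Lei, L., Romano, Y. and Sesia, M. (2023). Testing for outliers with conformal $p$-values. \emph{Ann. Statist.} 51, 149--178.
\bibitem[Benjamini and Hochberg(1995)]{bh} Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{J. R. Stat. Soc. B} 57, 289--300.
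\bibitem[Benjamini and Yekutieli(2001)]{by} Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. \emph{Ann. Statist.} 29, 1165--1188.
\bibitem[Conrad et al.(2026)]{conrad} Conrad, A., Isaev, R., Belomestny, D., Moulines, E. and Samsonov, S. (2026). Beyond marginal validity: finite-sample guarantees for localized conformal prediction. arXiv:2608.06206.
\bibitem[Dubins and Schwarz(1988)]{ds} Dubins, L. E. and Schwarz, G. (1988). A sharp inequality for sub-martingales and stopping-times. \emph{Ast\'erisque} 157--158, 129--145.
\bibitem[Fithian and Lei(2022)]{fithian} Fithian, W. and Lei, L. (2022). Conditional calibration for false discovery rate control under dependence. \emph{Ann. Statist.} 50, 3091--3118.
\bibitem[Guan(2023)]{guan} Guan, L. (2023). Localized conformal prediction: a generalized inference framework for conformal prediction. \emph{Biometrika} 110, 33--50.
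\bibitem[Hoeffding(1963)]{hoeffding} Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 13--30.
\bibitem[Hore and Barber(2025)]{hore} Hore, R. and Barber, R. F. (2025). Conformal prediction with local weights: randomization enables robust guarantees. \emph{J. R. Stat. Soc. B} 87, 549--578.
\bibitem[Huo et al.(2025)]{huo} Huo, Y., Wu, X., Zou, C. and Ren, H. (2025). Unified conformalized multiple testing with full data efficiency. arXiv:2508.12085.
\bibitem[Jin and Cand\`es(2023)]{jin} Jin, Y. and Cand\`es, E. J. (2023). Model-free selective inference under covariate shift via weighted conformal $p$-values. arXiv:2307.09291.
\bibitem[Katsevich and Ramdas(2020)]{kr} Katsevich, E. and Ramdas, A. (2020). Simultaneous high-probability bounds on the false discovery proportion in structured, regression and online settings. \emph{Ann. Statist.} 48, 3465--3487.
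\bibitem[Ledoux and Talagrand(1991)]{lt} Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.
\bibitem[Lim(2026)]{lim} Lim, R. (2026). Almost controlled: the FDR of Benjamini--Hochberg on weighted conformal $p$-values. arXiv:2611.21509.
\bibitem[Marandon et al.(2024)]{marandon} Marandon, A., Lei, L., Mary, D. and Roquain, E. (2024). Adaptive novelty detection with false discovery rate guarantee. \emph{Ann. Statist.} 52, 157--183.
\bibitem[Min et al.(2026)]{min} Min, Y., Peng, L. and Zou, C. (2026). A unified theory of conditional coverage in conformal prediction with applications. arXiv:2605.11602.
\bibitem[Pyke(1959)]{pyke} Pyke, R. (1959). The supremum and infimum of the Poisson process. \emph{Ann. Math. Statist.} 30, 568--576.
\bibitem[Storey et al.(2004)]{storey} Storey, J. D., Taylor, J. E. and Siegmund, D. (2004). Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates: a unified approach. \emph{J. R. Stat. Soc. B} 66, 187--205.
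\bibitem[Vershynin(2018)]{versh} Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\bibitem[Vovk et al.(2005)]{vovk} Vovk, V., Gammerman, A. and Shafer, G. (2005). \emph{Algorithmic Learning in a Random World}. Springer.
\bibitem[Wu et al.(2026)]{wu26} Wu, X., Liu, J., Ren, H. and Zou, C. (2026). Conformal novelty detection via data-enhanced localization. arXiv:2610.34999.
\bibitem[Wu et al.(2024)]{wu24} Wu, X., Lu, L., Wang, Z. and Zou, C. (2024). Conditional testing based on localized conformal $p$-values. arXiv:2409.16829.
\end{thebibliography}

\appendix
\section{Technical details}

\subsection{Preliminaries}

We use two standard inequalities. Here $\|\cdot\|$ is the supremum norm on $[0,1]$.
\begin{itemize}
\item \emph{Sudakov--Fernique} \citep[Theorem 7.2.11]{versh}. If two centered continuous Gaussian processes satisfy $\E(Z_s-Z_t)^2\le\E(Z'_s-Z'_t)^2$ for all $s,t$, then $\E\sup_tZ_t\le\E\sup_tZ'_t$.
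\item \emph{Talagrand} \citep[Theorem 6.21]{lt}. For finitely many independent centered random continuous functions $Z_i$,
\begin{equation}\label{eq:tal}
\Big\|\,\big\|\textstyle\sum_iZ_i\big\|\,\Big\|_{\psi_1}\le C\Big(\E\big\|\textstyle\sum_iZ_i\big\|+\big\|\max_i\|Z_i\|\big\|_{\psi_1}\Big).
\end{equation}
\end{itemize}

{\bf Ties.} Upper bounds on $G$ need only be proved for continuously distributed scores. To see this, let $F$ be the distribution function of the score. Give every observation an independent mark $U\sim{\rm U}[0,1]$, and put $V^*=F(V-)+U\{F(V)-F(V-)\}$. Then $V^*$ is uniform, and almost surely $V^*_{2j}\le V^*_{1i}$ implies $V_{2j}\le V_{1i}$. Replacing $V$ by $V^*$ can therefore only decrease the LCP and increase $G$.

{\bf Tiling.} Let $z$ be uniform on $[0,2Rh)^d$, and let $\mathbb L_z=z+2Rh\,\mathbb Z^d$. The cubes $Q_u$, $u\in\mathbb L_z$, partition $\mathbb R^d$. For every integrable $\varphi$,
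\begin{equation}\label{eq:tile}
\int\varphi(u)\dd u=(2Rh)^d\,\E_z\sum_{u\in\mathbb L_z}\varphi(u).
\end{equation}
This identity will express $G$ as an average of sums of independent terms, in the manner of \citet{hoeffding}.

{\bf One window.} Let $P$ be the law of a pair $(w,v)$, where $v$ is continuously distributed and $w\in\{0\}\cup[1/\Lambda,1]$ for some $\Lambda\ge1$. Let $(w_i,v_i)_{i\le N}$ be i.i.d.\ from $P$, with $N\ge0$. Put $\ell=1+\log\Lambda$ and
\begin{gather*}
\bar w=\int w\dd P,\qquad W=\sum_iw_i,\qquad S(v)=\sum_iw_i\I\{v\le v_i\},\\
r_t(w,v)=w\wedge\{t(W+w)-S(v)\}_+,\qquad q(t)=\int r_t\dd P,\qquad\Delta(t)=\frac{q(t)}t-\bar w.
\end{gather*}
For $w>0$, the ratio $r_t/w$ is the probability over $\xi$ that $\{S(v)+\xi w\}/(W+w)\le t$. The function $q$ is nondecreasing and Lipschitz. Also $\Delta(1)=0$ and $-1\le\Delta\le N+1$.

If $t\le t_*:=1/\{\Lambda(N+1)\}$, then $r_t=t(W+w)\I\{w>0,S(v)=0\}$. Hence $\Delta$ is constant on $(0,t_*]$, and it extends to an absolutely continuous function on $[0,1]$.

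\begin{Lem}\label{lem}
Let $\Psi=\Delta|\Delta|$. Then
\begin{itemize}
\item[(a)] $\E\Delta(t)=0$ and $\E\Delta(t)^2\le\sigma_t^2:=\min[6,\,2/\{(N+1)t\}]$;
\item[(b)] $\E\int_0^1|\Psi'(t)|\dd t\le26\ell$;
\item[(c)] $\big\|\,\|\Delta\|\,\big\|_{\psi_1}\le C\sqrt\ell$.
\end{itemize}
\end{Lem}

\begin{proof}
(a) Take finitely many points with distinct scores and total weight $W'$. To \emph{fill} them with an amount $\tau\in[0,W']$, go through them in decreasing order of score, and allot to each its weight until $\tau$ is used up. Each allotment is nondecreasing in $\tau$. If one point is deleted, the remaining allotments form the filling of the remaining points with their own total.

Let $r_a$ be the allotments for $\tau=tW'$, and put $\phi_a=r_a-tw_a$. Then $\sum_a\phi_a=0$. Moreover, $r_a$ equals $r_t(w_a,v_a)$ computed with the other points as the sample. Applying this to $N+1$ i.i.d.\ points gives $\E\Delta(t)=0$ by exchangeability.

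Now take $N+2$ i.i.d.\ points. For $a\ne b$, let $r_a+\delta_{ab}$ be the allotment of $a$ when $b$ is deleted and the rest are filled with $t(W'-w_b)$. The amount held by the points other than $b$ changes by $t(W'-w_b)-(tW'-r_b)=\phi_b$. So, for fixed $b$, the numbers $\delta_{ab}$ have a common sign and sum to $\phi_b$. In particular $\sum_{a:a\ne b}\delta_{ab}^2\le\phi_b^2$. By exchangeability,
\[
(N+2)(N+1)\,t^2\,\E\Delta(t)^2=\E\sum_{a\ne b}(\phi_a+\delta_{ab})(\phi_b+\delta_{ba}).
\]
Since $\sum_{a\ne b}\phi_a\phi_b=-\sum_a\phi_a^2$, the sum on the right equals
\[
\sum_a\phi_a^2+\sum_{a\ne b}\delta_{ab}\delta_{ba}\le2\sum_a\phi_a^2.
\]
Write $r_a=w_a\theta_a$ with $\theta_a\in[0,1]$. As $w_a\le1$ and $\sum_aw_a\theta_a=tW'$, we have
\begin{gather*}
\sum_a\phi_a^2\le\sum_aw_a(\theta_a-t)^2\le tW'\le t(N+2),\\
\sum_a\phi_a^2\le\sum_a(r_a^2+t^2w_a^2)\le t^2(W'^2+W')\le t^2(N+2)(N+3).
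\end{gather*}
These give the two variance bounds.

(b) Since $q$ is nondecreasing, $\Delta'\ge-(\Delta+\bar w)/t$ almost everywhere, where $\Delta+\bar w\ge0$. Hence $(\Psi')_-\le2|\Delta|(\Delta+\bar w)/t$, and
\[
\int_0^1|\Psi'|=\Psi(1)-\Psi(t_*)+2\int_{t_*}^1(\Psi')_-\le1+4\int_{t_*}^1|\Delta|(\Delta+\bar w)\frac{{\rm d}t}t.
\]
By (a) and Cauchy--Schwarz, $\E|\Delta|(\Delta+\bar w)\le\sigma_t(\sigma_t^2+1)^{1/2}$. We bound this by $\sqrt{42}$ for $t\le1/(N+1)$, and by $\sigma_t+\sigma_t^2$ otherwise. This gives
\[
\E\int_0^1|\Psi'|\le1+4\sqrt{42}\log\Lambda+4(2\sqrt2+2)\le26\ell.
\]

(c) If $N=0$, then $\Delta=0$. Suppose $N\ge1$. Fix $t\in(0,1]$ and $y\ge8$, and put $\tau=t(N+1)$ and $c=\tau\wedge1$. Then $r_t\le(w\wedge c)\I\{S(v)<\tau\}$. The event $q(t)>ty$ is thus impossible unless $ty<\int(w\wedge c)\dd P$. In that case, continuity gives a deterministic $v_0$ with
\[
\int(w\wedge c)\I\{v\ge v_0\}\dd P=ty.
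\]
Since $S$ is nonincreasing, $q(t)>ty$ implies $S(v_0)<\tau$. The variables $\chi_i=c^{-1}(w_i\wedge c)\I\{v_i\ge v_0\}$ lie in $[0,1]$ and have mean $ty/c$. Using $e^{-\chi_i}\le1-\chi_i/2$ and $Nt\ge\tau/2$, we obtain
\[
\Pr\{q(t)>ty\}\le\Pr\Big(\sum_i\chi_i<\frac\tau c\Big)\le\exp\Big(\frac\tau c-\frac{Nty}{2c}\Big)\le e^{-(\tau\vee1)y/8}.
\]
By monotonicity, $\sup_tq(t)/t$ is at most twice the maximum over the points $t=2^{-i}\in[t_*,1]$. At most $1+\log_2\Lambda$ of these points have $\tau\le1$, and the bounds for the others sum to at most $2e^{-y/8}$. Therefore $\Pr(\|\Delta\|>2y)\le3\ell e^{-y/8}$ for $y\ge8$. The $\psi_1$ norm is then at most $C\log(3\ell)$, which proves (c).
\end{proof}

\subsection{Proof of Theorem \ref{the:reg}}

Let $\bar K=\sup_\gE K$ and $w_u(\x)=K\{(\x-u)/h\}/\bar K$. We may take $K=0$ off $\gE$. Then $w_u$ vanishes off $Q_u$, and its nonzero values lie in $[1/\Lambda,1]$ with $\Lambda=\bar K/\inf_\gE K$.

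When $P_{1,\X}(Q_u)>0$, let $\Delta_u$ be the process of Lemma \ref{lem} built from the calibration points in $Q_u$. Here $P$ is the conditional law of $(w_u(\X),V)$ given $\X\in Q_u$. Otherwise put $\Delta_u=0$. A test point and its anchor have joint law $P_1({\rm d}\x,{\rm d}y)H(\x,u)\dd u$. By Fubini's theorem and \eqref{eq:tile},
\begin{equation}\label{eq:rep}
\frac{G(t)}t-1=\frac{\bar K}{h^d}\int P_{1,\X}(Q_u)\Delta_u(t)\dd u=\E_zZ_z(t),\qquad Z_z=\sum_{u\in\mathbb L_z}a_u\Delta_u,
\end{equation}
where $a_u=BP_{1,\X}(Q_u)$. For every $z$ we have $\sum_ua_u=B$ and $\sum_ua_u^2\le B^2\kappa$.

Fix $z$, and condition on which cube contains each calibration covariate. The processes $\Delta_u$ are then independent, and each satisfies Lemma \ref{lem}. Since $|\Delta_u|\le n+1$, the series converges uniformly, so it suffices to treat finite sums. Let $g_u$ be independent standard normal variables. Symmetrization, followed by Jensen's inequality with $\E|g_u|=\sqrt{2/\pi}$, gives
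\[
\E\sup_tZ_z(t)\le2\sqrt{\pi/2}\ \E\sup_t\sum_ug_ua_u\Delta_u(t).
\]
For real $x$ and $y$ we have $(x-y)^2\le2\big|x|x|-y|y|\big|$. Consequently,
\[
\sum_ua_u^2\{\Delta_u(s)-\Delta_u(t)\}^2\le|T(s)-T(t)|,\qquad T(t)=2\sum_ua_u^2\int_t^1|\Psi_u'|.
\]
Given the data, we apply Sudakov--Fernique, comparing with a Brownian motion evaluated at time $T(t)$. The expected supremum of the latter is $\sqrt{2T(0)/\pi}$. By Lemma \ref{lem}(b),
\[
\E\sup_tZ_z(t)\le2\sqrt{\E T(0)}\le2\sqrt{52\ell B^2\kappa}\le15\rho.
\]
The same bound holds for $-Z_z$. As $Z_z(1)=0$, it follows that $\E\|Z_z\|\le30\rho$.

For $k\ge2$, Lemma \ref{lem}(c) gives
\[
\big\{\E\max_u(a_u\|\Delta_u\|)^k\big\}^{1/k}\le Ck\sqrt\ell\,\Big(\sum_ua_u^k\Big)^{1/k}\le Ck\rho.
\]
The maximum therefore has $\psi_1$ norm at most $C\rho$, and \eqref{eq:tal} yields $\E\exp\{\|Z_z\|/(C\rho)\}\le2$.

These bounds depend neither on $z$ nor on the conditioning. By convexity they pass to the average in \eqref{eq:rep}. Markov's inequality completes the proof.\hfill$\square$

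\subsection{Proof of Theorem \ref{the:box}}

We may assume that the score is continuously distributed. The anchor has density $f_H(u)=P_{1,\X}(u+h\gE)/(h^d|\gE|)$, and $G=\int G_uf_H(u)\dd u$, where $G_u$ is the distribution function of the LCP given $\gD_1$ and the anchor $u$. Given the anchor, the test point follows $P_1$ conditioned on the window $u+h\gE$.

Suppose that the window contains $N$ calibration points. By the probability integral transform, $G_u$ is the linear interpolation of
\begin{equation}\label{eq:interp}
G_u\{k/(N+1)\}=U_{(k)},\qquad k=0,\dots,N+1.
\end{equation}
Here $U_{(1)},\dots,U_{(N)}$ are uniform order statistics, $U_{(0)}=0$ and $U_{(N+1)}=1$. Put $M_k=(N+1)U_{(k)}/k$. As $k$ decreases from $N+1$ to $1$, this is a martingale started at $1$, and $\Var(M_1)=N/(N+2)\le1$.

{\it Reduction to a martingale.} Let $s=t(N+1)\in(k,k+1]$. Then $G_u(t)/t=(1-b)M_k+bM_{k+1}$ with $b=(k+1)(1-k/s)$; the first term is absent if $k=0$. For $\zeta\sim{\rm U}[0,1]$, put $k_u(t,\zeta)=k+\I\{\zeta\le b\}$. This index is nondecreasing in $t$. By \eqref{eq:tile},
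\[
\frac{G(t)}t-1=\E_{z,\zeta}Z_{z,\zeta}(t),\qquad Z_{z,\zeta}(t)=\sum_{u\in\mathbb L_z}a_u\big(M^u_{k_u(t,\zeta)}-1\big),
\]
where now $a_u=(2Rh)^df_H(u)=BP_{1,\X}(u+h\gE)$.

Fix $z$ and $\zeta$. Condition on which window with $u\in\mathbb L_z$, if any, contains each calibration covariate. These windows are disjoint, so the martingales $M^u$ are independent and their time changes are deterministic. Hence $Z=Z_{z,\zeta}$ is a martingale with finitely many steps as $t$ decreases. It starts at $0$, and its final value $Z(0+)$ has variance at most $\sum_ua_u^2\le\rho^2$.

{\it The mean.} For such a martingale, $\E\max Z\le\{\E Z(0+)^2\}^{1/2}$ \citep{ds}. Indeed, the gap $D$ between the running maximum and the current value becomes $(D-\eta)_+$ after an increment $\eta$. Thus $\E D^2$ grows by at most $\E\eta^2$ at each step, while $\E\max Z$ is the mean of the final gap.

It follows that $\E\Gamma-1\le(\E_z\sum_ua_u^2)^{1/2}$. This is at most $\rho$. By \eqref{eq:tile} it also equals $(2Rh)^{d/2}\|f_H\|_2$, and $\|f_H\|_2\le\|f\|_2$ by Young's inequality.

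{\it The tail.} Write $U_{(k)}=\Theta_k/\Theta_{N+1}$, where the $\Theta_k$ are the arrival times of a unit Poisson process. These ratios are independent of $\Theta_{N+1}$, so $M_1=\E(\Theta_1\mid U_{(1)})$. By Jensen's inequality, for $0\le\lambda<1$,
\[
\E e^{\lambda(M_1-1)}\le\frac{e^{-\lambda}}{1-\lambda}\le\exp\Big\{\frac{\lambda^2}{2(1-\lambda)}\Big\}.
\]
Apply Doob's $L^k$ inequality to $e^{\lambda Z/k}$ and let $k\to\infty$. This gives $\E e^{\lambda\max Z}\le e\,\E e^{\lambda Z(0+)}$. Since $a_u\le B\kappa\le\rho^2$, convexity yields
\[
\E e^{\lambda(\Gamma-1)}\le\exp\Big\{1+\frac{\lambda^2\rho^2}{2(1-\lambda\rho^2)}\Big\},\qquad0\le\lambda<\rho^{-2}.
\]
The tail bound follows from Markov's inequality with $\lambda=\sqrt{2x}/(\rho+\rho^2\sqrt{2x})$.

{\it The constant $\pi^2/6$.} The same independence gives $\E\max_kM_k=\E\max_{k\le N+1}\Theta_k/k$. Hence $\E\Gamma\le\E\sup_{k\ge1}\Theta_k/k$. The law of this supremum is classical \citep{pyke}, and we recall a short derivation. The supremum is at most $x$ exactly when $[0,kx]$ contains at least $k$ arrivals for every $k$. This is the survival event of a branching process with Poisson$(x)$ offspring, explored one individual at a time. The extinction probability $q(x)$ equals $1$ for $x\le1$, and otherwise solves $x=-\log q/(1-q)$. Therefore
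\[
\E\sup_k\frac{\Theta_k}k=\int_0^\infty q(x)\dd x=\int_0^1\frac{-\log q}{1-q}\dd q=\frac{\pi^2}6.
\]
\hfill$\square$

\subsection{Proof of Theorem \ref{the:gen}}

We again assume a continuously distributed score. If $\epsilon=0$, Theorem \ref{the:reg} applies directly. Otherwise, the kernel $K^\circ=K\I_\gE/(1-\epsilon)$ is regular and has the same $\rho$. Denote its $p$-value, distribution function and maximal ratio by $p^\circ$, $G^\circ$ and $\Gamma^\circ$.

Write the anchor of $p$ as $\tilde\X=\X-hU$ with $U\sim K$. For $p^\circ$, use the same $\xi$, and use the same $U$ if $U\in\gE$. If $U\notin\gE$, draw a new value from $K^\circ$.

Label the calibration covariates and the test covariate as $\X_1,\dots,\X_{n+1}$. Let $\vartheta$ be the share of $\sum_iH(\X_i,\tilde\X)$ that comes from indices with $(\X_i-\tilde\X)/h\notin\gE$. On $\{U\in\gE\}$ we have $p=(1-\vartheta)p^\circ+\vartheta p'$ for some $p'\in[0,1]$. Since $\vartheta$ is symmetric in the $n+1$ points, we may compute its mean with the anchor density $H(\X_{n+1},\cdot)$ replaced by $(n+1)^{-1}\sum_iH(\X_i,\cdot)$. This gives
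\[
\E\vartheta=\frac1{n+1}\sum_i\E\int H(\X_i,u)\I\{(\X_i-u)/h\notin\gE\}\dd u=\epsilon.
\]
Hence $D=\E(|p-p^\circ|\mid\gD_1)$ satisfies $\E D\le2\epsilon$. Also $\int_0^\infty|G-G^\circ|\le D$.

For $\eta>0$ and $t\ge t_0$, monotonicity of $G$ gives
\[
\eta t\,G(t)\le\int_t^{(1+\eta)t}G(s)\dd s\le\Gamma^\circ\eta t^2(1+\eta/2)+D.
\]
Thus $\Gamma(t_0)\le\Gamma^\circ(1+\eta/2)+D/(\eta t_0^2)$. For the mean, apply Theorem \ref{the:reg} and take $\eta=2\sqrt\epsilon/t_0$. For the tail, apply that theorem with $\delta/2$, use $\Pr(D>4\epsilon/\delta)\le\delta/2$, and take $\eta=\sqrt{8\epsilon/\delta}/t_0$.\hfill$\square$

\subsection{Proof of Theorem \ref{the:bh}}

We use the standard leave-one-out description of BH \citep[see][]{by}. Let $k_j\ge1$ be the number of rejections after $p_j$ is replaced by zero, and put $\widehat t_j=\alpha k_j/m$. Then $j\in\gR$ if and only if $p_j\le\widehat t_j$, and in that case $|\gR|=k_j$.

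For $j\in\gI$, Assumption \ref{asm} makes $p_j$ independent of $\widehat t_j$ given $\gD_1$. Therefore
\begin{equation}\label{eq:loo}
\FDR(\gD_1)=\frac\alpha m\sum_{j\in\gI}\E\Big\{\frac{G(\widehat t_j)}{\widehat t_j}\ \Big|\ \gD_1\Big\},\qquad\frac\alpha m\le\widehat t_j\le\alpha.
\end{equation}
All the claims now follow from Theorems \ref{the:reg}--\ref{the:gen}.\hfill$\square$

\subsection{Proof of Theorem \ref{the:exact}}

Given $\gD_1$, the number $\widehat c$ is fixed, and $\Pr(p_j\vee t_0\le t\mid\gD_1)\le\Gamma(t_0)t$ for $j\in\gI$. The argument leading to \eqref{eq:loo} gives $\FDR(\gD_1)\le\pi_0\alpha\Gamma(t_0)/\widehat c$.

Put $a=c_K\rho$. Averaging over the calibration data by Theorem \ref{the:box} or \ref{the:gen}, we obtain
\[
\FDR\le\pi_0\alpha\,\E\varphi(\kappa/\widehat\kappa),\qquad\varphi(y)=\frac{(1+a)\sqrt y}{\sqrt y+a}.
\]
The number $N_u$ of training covariates in $Q_u$ is binomial, and is at most $\widehat N$. Hence
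\[
P_{1,\X}(Q_u)\,\E(1/\widehat\kappa)\le\E\frac{(|\gT|+1)P_{1,\X}(Q_u)}{1+N_u}=1-\{1-P_{1,\X}(Q_u)\}^{|\gT|+1}\le1.
\]
Taking the supremum over $u$ gives $\E(\kappa/\widehat\kappa)\le1$. The function $\varphi$ is concave and increasing, with $\varphi(1)=1$. Jensen's inequality completes the proof.\hfill$\square$

\subsection{Proof of Theorem \ref{the:sharp}}

The outliers will switch the BH threshold between two regions, in a way that is positively correlated with the resulting change in $G(t)/t$. Switching outliers in a Poisson limit are also used by \citet{lim}. Here the correlation comes from overlapping windows.

{\it Step 1: the construction.} Put $y=3/2$ and $\theta=(1-\alpha)/8$. An integer $L\ge1$ and a number $\gamma\in(0,1)$ will be chosen below, depending only on $\alpha$. Let $y_0=2L(1-\theta)$ and $k=2L+2$.

The covariate law is supported on $J$ pairs of sites $(a,b)$. Different pairs are more than $2h$ apart in the supremum norm. The two sites of a pair differ by $2h(1-\gamma)$ in the first coordinate, so a window drawn around one contains the other with probability $\gamma$. Their probabilities are $L/\{(L+1)J\}$ and $1/\{(L+1)J\}$, respectively. Thus $\kappa=1/J$.

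Let $n=(L+1)JN$ for a large integer $N$, and use the score $V=-Y$. Under $P_1$, the response is uniform on $[0,y_0]\cup[y_0+N,(L+1)N]$ at a site $a$, and uniform on $[y_0,y_0+N]$ at a site $b$. An outlier has the same covariate law, with $Y=(L+1)N+1$ at $a$ and $Y=y_0+y$ at $b$. There are $\lfloor\lambda m/N\rfloor$ outliers, where $\lambda$ is fixed in Step 2.

{\it Step 2: the Poisson limit.} Fix $J$ and let $N\to\infty$. The number of calibration points at each site, divided by its mean, tends to one. Close the gap in the response range at $a$, and subtract $y_0$ from the responses at $b$. The smallest calibration responses then converge to independent unit Poisson processes $(\sA_i)$ and $(\sB_i)$. The original responses of the whole pair converge to the unit Poisson process $(\sM_i)$ that consists of the $\sA_i\le y_0$, followed by the points $y_0+\sB_i$. The limits for different pairs are independent.

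Extend these sequences to real indices by linear interpolation, with value $0$ at index $0$. Let $\chi=|\{i\ge1:\sA_i\le y_0\}|$ and $\nu=|\{i\ge1:\sB_i\le y\}|$, and write $\langle x\rangle=x_+\wedge1$. Define
\begin{align*}
T(s)&=\frac{(1-\gamma)L}{L+1}\,\frac{\sA_{Ls}}{Ls}+\frac{1-\gamma}{L+1}\,\frac{\sB_s}s+\gamma\,\frac{\sM_{(L+1)s}}{(L+1)s},\\
\Phi(s)&=(1-\gamma)\langle s-\nu\rangle+\gamma\langle(L+1)s-\chi-\nu\rangle.
\end{align*}
A bar will denote the average of $J$ independent copies. Let $G^{\rm out}$ be the distribution function of an outlier's LCP given $\gD_1$. By \eqref{eq:interp} and \eqref{eq:lcp},
\[
\frac{G(s/N)}{s/N}\to\bar T(s),\qquad(L+1)G^{\rm out}(s/N)\to\bar\Phi(s),
\]
jointly in law and uniformly on bounded subsets of $(0,\infty)$. The outliers at sites $a$ do not contribute, because their $p$-values tend to one.

Put $\omega(s)=\E\Phi(s)$ and $\lambda=2(1-\alpha)(L+1)/\{\alpha\omega(2)\}$. Define
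\[
\Xi(s)=\alpha T(s)+\frac{\alpha\lambda}{L+1}\frac{\Phi(s)}s=\alpha T(s)+(1-\alpha)\frac{\Phi(s)/s}{\omega(2)/2}.
\]
Then $\E T(s)=1$ and $\E\Xi(2)=1$. The function $T$ is constant on $(0,s_0]$, where $s_0=1/(L+1)$.

{\it Step 3: a positive covariance.} Let $I=T(2)-T(s_0)$. It is the combination, with the three weights in $T$, of
\[
I_a=\frac{\sA_{2L}}{2L}-\sA_1,\qquad I_b=\frac{\sB_2}2-\sB_1,\qquad I_{ab}=\frac{\sM_k}k-\sM_1.
\]
Also $\Phi(2)=(1-\gamma)\I\{\sB_2>y\}+\gamma\I\{\sM_k>y_0+y\}$. Exchangeability of the spacings gives
\[
\E(I_a\mid\sA_{2L})=\E(I_b\mid\sB_2)=\E(I_{ab}\mid\sM_k)=0.
\]
Since $\sA$ and $\sB$ are independent, only terms that pair $\sM$ with $\sA$ or $\sB$ contribute to $\Cov\{I,\Xi(2)\}$. Each of them carries the factor $\gamma(1-\gamma)$.

Outside an event of probability exponentially small in $L$, we have $\chi\ge1$ and $\chi+\nu<2L$. Then $\sM_1=\sA_1$ and $\sM_k=y_0+\sB_{k-\chi}>y_0+y$. Given $\chi<2L$, the variables $\sA_{2L}$ and $\sM_k$ are independent, with means $y_0+2L-\chi$ and $y_0+k-\chi$. All fourth moments involved are polynomial in $L$. Up to exponentially small errors, we therefore have
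\begin{gather*}
\Cov(\sM_k,\sA_{2L})=\Var(\chi)=y_0,\qquad\Cov(\sM_k,\sA_1)=\Cov(\sM_1,\sA_{2L})=1,\\
\Cov(\sM_k,F)=\Cov(\sB_2,F),\qquad\Cov(\sM_1,F)=0,
\end{gather*}
for $F\in\{\sB_1,\sB_2,\I\{\sB_2>y\}\}$. Covariances with $\I\{\sM_k>y_0+y\}$ are exponentially small.

As $L\to\infty$, both $\Cov(I_a,\sM_k/k)$ and $\Cov\{I_{ab},\sA_{2L}/(2L)\}$ thus equal $\{-\theta+o(1)\}/k$. The cross terms of $\Cov\{I,T(2)\}$ that involve $\sB$ are $O(1/k)$, and carry the additional weight $1/(L+1)$. Finally, $\Cov(\sB_2,\I\{\sB_2>y\})=y^2e^{-y}>1/2$. Hence, uniformly in $\gamma$,
\[
\Cov\{I,T(2)\}=\frac{\gamma(1-\gamma)}k\{-2\theta+o(1)\},\qquad
\Cov\{I,\Phi(2)\}=\frac{\gamma(1-\gamma)}k\{y^2e^{-y}+o(1)\}.
\]
Since $\omega(2)\le1$ and $2\theta=(1-\alpha)/4$, we can fix $L$ such that $\Cov\{I,\Xi(2)\}>0$ for every $\gamma\in(0,1)$.

{\it Step 4: a strict peak.} Write $\omega=(1-\gamma)\omega_0+\gamma\omega_1$, according to the two terms of $\Phi$. The slope of $\omega_0$ on $(i,i+1)$ is $e^{-y}y^i/i!$. So $e^y\omega_0(s)/s$ equals $1$ on $(0,1]$, equals $3/2-1/(2s)$ on $[1,2]$, and is at most $9/8+1/(4s)$ on $[2,\infty)$. For some $c_0>0$, it follows that
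\[
\omega_0(s)/s\le\omega_0(2)/2-c_0(|s-2|\wedge1)\qquad(s>0).
\]
The function $\omega_1(s)/s$ is bounded and Lipschitz, and does not depend on $\gamma$. Fix $\gamma$ so small that $\omega$ satisfies the same inequality with $c_0/2$. Put $s_1=3+4\lambda/(1-\alpha)$. Then, for some $c_1>0$,
\begin{equation}\label{eq:peak}
\E\Xi(s)\le1-2c_1|s-2|\qquad(0<s\le s_1).
\end{equation}

{\it Step 5: the BH threshold.} Replace the $p$-value of one inlier by zero, and let $\widehat F$ be the empirical distribution function of the resulting $m$ values. The threshold in \eqref{eq:loo} is $\widehat t=\max\{t:\alpha\widehat F(t)\ge t\}$. Put $\widehat s=N\widehat t$.

For each $J$, choose first $N$ and then $m$ large. By Step 2, the Skorokhod representation and the Glivenko--Cantelli theorem, we can arrange that $\pi_0\ge1-1/J$ and that, with probability at least $1-1/J$,
\begin{gather*}
\sup_{0<s\le s_1}\Big|\frac{G(s/N)}{s/N}-\bar T(s)\Big|\le\frac1J,\qquad
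\sup_{s_0\le s\le s_1}\Big|\frac{\alpha\widehat F(s/N)}{s/N}-\bar\Xi(s)\Big|\le\frac1J,\\
\widehat F(t)\le G(t)+2\lambda/N\quad\text{for all }t.
\end{gather*}
Now let $J\to\infty$. The last inequality gives $\widehat s\le\alpha\Gamma\widehat s+2\lambda$. By Theorem \ref{the:reg}, $\Gamma\to1$ in probability, so $\widehat s\le s_1$ with probability tending to one.

On $[0,s_1]$, the functions $sT(s)$ and $\Phi(s)$ vanish at zero and are piecewise linear. They have finitely many deterministic knots and square-integrable slopes. Hence $\bar T-1$ and $\bar\Xi-\E\Xi$ have supremum norms and Lipschitz constants $O_p(J^{-1/2})$ on $(0,s_1]$. By \eqref{eq:peak}, $\bar\Xi(s)\le\bar\Xi(2)-c_1|s-2|$ on this interval with probability tending to one. On these events there are two main cases.
\begin{itemize}
\item If $\bar\Xi(2)<1-1/J$, then $\widehat s<s_0$, and so $\bar T(\widehat s)=\bar T(s_0)$.
\item If $\bar\Xi(2)>1+1/J$, then $\widehat s\ge2$ and $1-1/J\le\bar\Xi(2)-c_1(\widehat s-2)$. Thus $\widehat s-2=O_p(J^{-1/2})$, and $\bar T(\widehat s)=\bar T(2)+O_p(1/J)$.
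\end{itemize}
Step 3 implies that $\Var\,\Xi(2)>0$. By the central limit theorem, the remaining case has probability tending to zero, and
\[
\sqrt J\Big\{\frac{G(\widehat t)}{\widehat t}-1\Big\}\stackrel{d}{\to}Z_1+Z_2\I\{Z_3>0\}.
\]
Here $(Z_1,Z_2,Z_3)$ is centered Gaussian with the covariance matrix of $(T(s_0),I,\Xi(2))$. The left side is uniformly integrable by Theorem \ref{the:reg}, because $\rho=J^{-1/2}$. From \eqref{eq:loo} and $\pi_0\ge1-1/J$, we conclude that
\[
\sqrt J\Big(\frac{\FDR}\alpha-1\Big)\to\E\big(Z_2\I\{Z_3>0\}\big)=\frac{\Cov\{I,\Xi(2)\}}{\sqrt{2\pi\,\Var\,\Xi(2)}}>0.
\]
\hfill$\square$

\subsection{Proof of Proposition \ref{pro:printed}}\label{app:printed}

We follow the definitions in the text of \citet{wu24}, which are also those used in their proof. The auxiliary value $p_l^{(j)}$ is obtained from $p_l$ by multiplying $\xi_l$ by $\I\{V_{2l}\le V_{2j}\}$. Let $\widehat R_j$ be the number of BH rejections among $0$ and $(p_l^{(j)})_{l\ne j}$. With independent uniform variables $\zeta_j$, put
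\[
\gR(r)=\{j:\ p_j\le\alpha\widehat R_j/m,\ \zeta_j\widehat R_j\le r\}.
\]
The output is $\gR(r^*)$, where $r^*=\max\{r:|\gR(r)|\ge r\}$.

Use the score $V=-Y$. With probability $1/2$ an observation is \emph{near}, with $\X\sim{\rm U}[-1/A,0]^d$ and $Y\sim{\rm U}[0,1]$ independent. Otherwise it is \emph{remote}, with $\X\sim{\rm U}[0,A]^d$ and $Y\sim{\rm U}[0,\alpha/4]$ independent.

Fix $m$ and $n$, and let $A\to\infty$. If both points are near, then $H(\X_{1i},\tilde\X_{2l})/H(\X_{2l},\tilde\X_{2l})\to1$ in probability, by continuity of translations in $L^1$. If either is remote, the ratio tends to $0$, because its numerator has mean at most $A^{-d}$. Next let $n\to\infty$. In the limit,
\[
p_l=p_l^{(j)}=Y_{2l}\ \text{ for near }l,\qquad
p_l=\xi_l,\quad p_l^{(j)}=\xi_l\I\{Y_{2l}\ge Y_{2j}\}\ \text{ for remote }l.
\]
Almost surely, none of these numbers equals a BH critical value. It therefore suffices to show that, in this limiting model, the output is nonempty with probability tending to one as $m\to\infty$.

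The $p_l$ are now i.i.d.\ uniform. Let $Z(y)$ count the remote test points with response below $y$. Chernoff bounds on a geometric grid show that, with probability tending to one,
\[
\frac{my}\alpha\le Z(y)\le\frac{3my}\alpha\quad\Big(m^{-1/2}\le y\le\frac\alpha4\Big),\qquad
|\{l:p_l\le t\}|\le\frac{mt}{\sqrt\alpha}\quad(t\ge m^{-1/2}).
\]
On this event, consider a near point $j$ with $Y_{2j}\in[m^{-1/2},\alpha/4]$. At least $Z(Y_{2j})$ of its auxiliary values vanish, so $\alpha\widehat R_j/m\ge Y_{2j}=p_j$. Moreover, $\widehat R_j\le1+Z(Y_{2j})+\sqrt\alpha\,\widehat R_j$. Hence $\widehat R_j\le C_\alpha mY_{2j}$, where $C_\alpha=4/\{\alpha(1-\sqrt\alpha)\}$.

Take $r=\lfloor\sqrt m\rfloor$. Every such $j$ with $\zeta_j\le r/(C_\alpha mY_{2j})$ belongs to $\gR(r)$. The number of these indices is binomial, with mean
\[
\frac r{2C_\alpha}\log\frac{\alpha\sqrt m}4.
\]
It exceeds $r$ with probability tending to one, and then $r^*\ge r$. All rejections are false, so the FDR tends to one.\hfill$\square$

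\end{document}
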